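# A SHORT CONVERGENCE PROOF FOR THE CONICAL METHOD OF TUY AND THAI

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Conical methods for concave minimization go back to Tuy [6]. Thoai and Tuy [5] combined them with branch and bound to treat polytopes, and Tuy and Thai [7] adapted the resulting scheme to the problem

$$\text{Minimize } f(x), \quad \text{s.t. } x\in D, \tag{1}$$

where $f$ is a finite concave function on $R^n$ and $D$ is a compact set defined by finitely many convex inequalities satisfying Slater's condition. Their method bisects cones and bounds $f$ on each cone by means of one supporting hyperplane of $D$. Their main result is that it either stops at an optimal solution or generates a sequence whose cluster points are all optimal, with a computable error bound at each step. For an extension to unbounded sets see [8].

The proof in [7] has three parts, of which the first two are quoted from [5].

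1. Repeated longest-edge bisection, introduced into this subject by Horst [1], shrinks a simplex to a point. The usual argument follows a block of bisections until no long edge is left (Kearfott [3]; for a recent version, Korotov [4, §7]).
2. A general branch and bound theorem reduces convergence to the consistency of the bounds along nested sequences of cones (see also [2]).
3. Consistency is verified by constructing a limit ray and a limit hyperplane, using the continuity of the gauge of $D$ and a convergent subsequence of normalized subgradients.

In this note we prove the same result, under the same hypotheses, from two elementary inequalities. The first shows that a certain sum over the vertices of a simplex contracts at *every* bisection. The second bounds $f$ on a thin cone, uniformly in the choice of the hyperplane. Both concern a single cone, so that no nested sequence, limit ray, limit hyperplane or gauge is needed. Apart from the continuity and subdifferentiability of finite convex functions, no outside result is used. A rate of convergence comes as a by-product.

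The method itself is that of [7]. The median inequality in Lemma 1 is the classical one underlying [3], and Lemma 2 is standard branch and bound reasoning. The use of an inscribed ball in Lemma 3 is adapted from the familiar proof that convex functions are locally Lipschitz. To our knowledge, the contracting sum and the resulting direct proof are new.

## 2. DESCRIPTION OF THE METHOD

Let $D=\{x: g_i(x)\le 0,\ i=1,\dots,m\}$ be compact, where the $g_i$ are finite convex functions on $R^n$. The origin is placed at a Slater point, so that $g_i(0)<0$ for all $i$. We write $f^*$ for the optimal value of (1), $|\cdot|$ for the Euclidean norm, and square brackets for convex hulls.

Fix an $n$-simplex $T=[s^1,\dots,s^{n+1}]$ with $0\in\operatorname{int}T$. Every cone $M$ below has vertex $0$ and is spanned by a simplex $S(M)=[v^1,\dots,v^n]$ lying in a facet of $T$. To *bisect* $M$, take a longest edge of $S(M)$ and replace one or the other of its endpoints by its midpoint. The two simplices obtained span two cones whose union is $M$.

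When a cone $M$ is created, it receives a point $z(M)\in M\cap\partial D$ and a bound

$$\mu(M)\le \min\{f(x):x\in D\cap M\}, \tag{2}$$

by the rule recalled in Section 3.

*Initialization.* Let $\mathcal M_0$ consist of the $n+1$ cones spanned by the facets of $T$. Let $x^0$ be a best point of $D$ of the form $\theta s^j$, $\theta>0$. (By concavity, the best of the $n+1$ points where these rays leave $D$ will do.) Letting $\theta\to0$ shows that $f(x^0)\le f(0)$.

*Step $k=0,1,\dots$* Put $\gamma_k=f(x^k)$ and $\mathcal R_k=\{M\in\mathcal M_k:\mu(M)<\gamma_k\}$. If $\mathcal R_k$ is empty, stop. Otherwise choose $M_k\in\mathcal R_k$ with the least bound, and put $\mu_k=\mu(M_k)$. Form $\mathcal M_{k+1}$ from $\mathcal R_k$ by replacing $M_k$ with its two halves. Let $x^{k+1}$ be the best among $x^k$, the points $z(M)$ of the two halves, and any other points of $D$ found in this step.

In particular, $\gamma_k$ is nonincreasing and $\gamma_k\le f(0)$. We say that a cone has *generation* $p$ if it arises from a member of $\mathcal M_0$ by $p$ bisections.

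**LEMMA 1.** *If $M$ has generation $p$, then*

$$(\operatorname{diam}S(M))^2\le n\Big(1-\frac1{4n}\Big)^p(\operatorname{diam}T)^2 .$$

**Proof.** For a simplex $S=[v^1,\dots,v^n]$ of diameter $d$, put

$$\Phi(S)=\sum_{j=1}^n\ \max_{x\in S}|v^j-x|^2 ,$$

so that $d^2\le\Phi(S)\le nd^2$. Let $S'$ arise by replacing $v^1$ with the midpoint $u$ of a longest edge $[v^1,v^2]$. For every $x\in S$,

$$|u-x|^2=\tfrac12|v^1-x|^2+\tfrac12|v^2-x|^2-\tfrac14d^2\le\tfrac34d^2 .$$

Thus the first term of $\Phi$ falls from $d^2$ to at most $\frac34d^2$. The other terms do not increase, since $S'\subset S$. Hence $\Phi(S')\le\Phi(S)-\frac14d^2\le(1-\frac1{4n})\Phi(S)$, and the lemma follows by induction. ∎

**LEMMA 2.** *If the method stops at step $k$, then $x^k$ is optimal. Otherwise $\mu_k\le f^*\le\gamma_k$.*

**Proof.** If $\gamma_k=f^*$, both claims hold, because $\mu_k<\gamma_k$ whenever $\mathcal R_k\neq\emptyset$. Suppose $\gamma_k>f^*$, and let $x^*$ be optimal. By (2), a cone containing $x^*$ has $\mu(M)\le f^*<\gamma_k$, so no such cone is discarded in steps $0,\dots,k$. Hence $\mathcal R_k$ contains one, the method does not stop, and $\mu_k\le f^*$. ∎

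## 3. CONSISTENCY OF THE BOUNDS AND CONVERGENCE

The bounding rule of [7] is as follows. Given $M$ with $S(M)=[v^1,\dots,v^n]$, choose any $z=z(M)\in M\cap\partial D$, any $i$ with $g_i(z)=0$, and any $t\in\partial g_i(z)$. From $\langle t,x-z\rangle\le g_i(x)$ we get

$$D\subset H:=\{x:\langle t,x-z\rangle\le0\},\qquad \langle t,z\rangle>0 .$$

If $\langle t,v^j\rangle>0$ for all $j$, put

$$z^j=\frac{\langle t,z\rangle}{\langle t,v^j\rangle}\,v^j,\qquad \alpha(M)=\min\{f(0),f(z^1),\dots,f(z^n)\}.$$

In this case $H\cap M=[0,z^1,\dots,z^n]$, so $f\ge\alpha(M)$ on $D\cap M$ by concavity. Otherwise put $\alpha(M)=-\infty$.

For $M\in\mathcal M_0$ set $\mu(M)=\alpha(M)$. For any other cone, $\mu(M)$ is the larger of $\alpha(M)$ and the bound of its parent. Then (2) holds by induction. (When $n=1$, the method stops at step $0$ and nothing has to be bisected.)

Dilating $T$ about $0$ changes none of the cones, the points $x^k$ or the bounds, so we may assume $D\subset T$. Fix a closed ball $B\subset D$ with centre $0$ and radius $r>0$, and put

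$$\beta=\min\{f(x):x\in 2D+B\},\qquad C=\max\{f(x):x\in D\}-\beta .$$

**LEMMA 3.** *Let $0<\varepsilon\le1$ and $\operatorname{diam}S(M)\le\varepsilon r/2$. Then, with $z=z(M)$,*

$$\alpha(M)\ge\min\{f(0),\ (1-\varepsilon)f(z)+\varepsilon\beta\}.$$

**Proof.** Since $0\ne z\in M\cap T$, we have $z=\theta w$ with $w\in S(M)$ and $0<\theta\le1$. Fix $j$, and consider the point $y=(1+\varepsilon)\theta v^j$ on the $j$-th edge of $M$. Its distance from $(1+\varepsilon)z$ is at most $2|v^j-w|\le\varepsilon r$. So for some $b\in B$ we have $y=(1+\varepsilon)z+\varepsilon b$, which we write in two ways:

$$y=z+\varepsilon(z+b)=(1-\varepsilon)z+\varepsilon(2z+b).$$

As $-b\in B\subset H$, we have $\langle t,z+b\rangle\ge0$, and the first expression gives $\langle t,y\rangle\ge\langle t,z\rangle>0$. Hence $\langle t,v^j\rangle>0$ and $z^j\in[0,y]$. By concavity and the second expression,

$$f(z^j)\ge\min\{f(0),f(y)\},\qquad f(y)\ge(1-\varepsilon)f(z)+\varepsilon\beta .$$

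This holds for every $j$, which proves the lemma. ∎

**THEOREM** (Tuy and Thai). *Under the assumptions of Section 2, and whatever choices are made in running the method, either it stops at an optimal solution of (1), or it generates an infinite sequence $\{x^k\}$ such that*

$$\gamma_k-\mu_k\to0$$

*and every cluster point of $\{x^k\}$ is optimal. At each step where it does not stop, $0\le f(x^k)-f^*\le\gamma_k-\mu_k$.*

**Proof.** By Lemma 2, only the claims about an infinite run remain. Each generation contains finitely many cones and no cone is bisected twice, so the generation of $M_k$ tends to infinity.

Let $0<\varepsilon\le1$. By Lemma 1, for all large $k$ we have $M_k\notin\mathcal M_0$ and $\operatorname{diam}S(M_k)\le\varepsilon r/2$. For such $k$, the point $z=z(M_k)$ was examined at an earlier step, so $\gamma_k\le f(z)$. Moreover $\alpha(M_k)\le\mu_k<\gamma_k\le f(0)$, so Lemma 3 forces

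$$\mu_k\ge(1-\varepsilon)f(z)+\varepsilon\beta\ge f(z)-C\varepsilon .$$

Together with Lemma 2, this gives

$$\mu_k\le f^*\le\gamma_k\le f(z(M_k))\le\mu_k+C\varepsilon . \tag{3}$$

Thus $\gamma_k-\mu_k\to0$ and $f(x^k)\to f^*$. Since $D$ is closed and $f$ is continuous, every cluster point of $\{x^k\}$ is optimal. ∎

**Remark 1.** The consistency statement of [7, Lemma 3] is that $\gamma_{k_q}-\mu_{k_q}\to0$ along every infinite decreasing sequence of cones $M_{k_q}$. It is a special case of the theorem. The further assertion made in its proof also follows. By Lemma 1 such cones shrink to a ray, so the points $z(M_{k_q})$ converge to the unique point $z^*$ of $\partial D$ on that ray, and (3) gives $f(z^*)=f^*=\lim\gamma_k$.

The only properties of $\mu$ used in the proof are (2) and $\mu\ge\alpha$. The theorem therefore also covers the sharpened bounds proposed in [7, Remark 1].

**Remark 2.** With the rule of this section, $\mu_k$ is nondecreasing, so the gap $\gamma_k-\mu_k$ is nonincreasing. Fewer than $(n+1)2^p$ cones have generation below $p$. Hence, if $k\ge(n+1)2^p$, one of $M_0,\dots,M_k$ has generation at least $p$. Applying Lemma 1 and (3) to that cone, for large $p$, gives $\gamma_k-\mu_k=O(e^{-p/(8n)})$. Since $8\ln2<6$, an infinite run satisfies

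$$\gamma_k-\mu_k=O\big(k^{-1/(6n)}\big),$$

with a constant depending only on $f$, $D$ and $T$. The exponent is not sharp: Kearfott's diameter estimate [3], used in place of Lemma 1, improves it slightly.

## 4. CASE WHERE THE ORIGIN IS A VERTEX OF $D$

Two ways of starting without a known interior point are indicated in [7, §4]. One is a preliminary search for such a point, which uses the method as a subroutine and is not discussed here. The other applies when the $g_i$ are affine and $0$ is a nondegenerate vertex of the polytope $D$. Our proof covers it as follows.

Start from the single cone $M_0$ defined by the $n$ constraints active at $0$. Let $x^0$ be the best among $0$ and the adjacent vertices. Span $M_0$ by a simplex $S_0$, dilated so that $D\subset[0,S_0]$, and let $[0,S_0]$ take the place of $T$ in Lemmas 1 and 3.

One proviso, not spelled out in [7], is needed. In the bounding rule, $z\in M\cap\partial D$ and $i$ must be chosen with $g_i(z)=0$ and $g_i(0)<0$, since a constraint active at $0$ would give $\alpha(M)=-\infty$. Such a choice is always available: take for $z$ the point where a ray of $M$ leaves $D$.

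Now let $B$ be a ball centred at $0$ on which all the constraints inactive at $0$ hold. Then $B\subset H$ and $\langle t,z\rangle>0$ for every cone. The inclusion $B\subset D$ was used only to obtain $B\subset H$, so the three lemmas and the theorem hold with the same proofs.
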